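\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\st}{st}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{On Sparse Reflexive Generalized Inverses of Matrices\\ with Bounded Subdeterminants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a rank-$r$ integer matrix whose $r\times r$ subdeterminants are at most $\Delta$ in absolute value. We show that inverting one well-chosen $r\times r$ submatrix gives a reflexive generalized inverse whose number of nonzeros and (vector) 1-norm are both within a factor of $\Delta^{O(1)}r^{o(1)}$ of their minima over all generalized inverses. The published guarantees are $r$ and $r^2$. The main step is a structure theorem: an $n\times n$ integer matrix with all subdeterminants at most $\Delta$ in absolute value is the sum of a totally unimodular matrix and a matrix of rank $O(\Delta\log(2\Delta)\,n^{6/7}\log^2 n)$.
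\end{abstract}

\section{Introduction}

A generalized inverse is often computed once and then applied to many right-hand sides. So it pays to choose one with few nonzeros, small entries and low rank. Fampa and Lee \cite{FL} pursued these goals by inverting a single submatrix, chosen by a local search on the determinant. They asked whether there is a better choice of submatrix, and under what conditions on the matrix their optimality results extend beyond rank two. We show that with bounded subdeterminants, in every rank, some submatrix nearly achieves all three goals at once.

{\bf Notation:} For a vector or matrix, $\|\cdot\|_0$ counts the nonzeros and $\|\cdot\|_1$ sums the absolute values of the entries. For a vector $x$ and an index set $X$, we obtain $x_X$ by zeroing the entries outside $X$, and $x(X):=\sum_{e\in X}x_e$. The all-ones vector is $\mathbf 1$. We use $\log$ for the base-2 logarithm, and $\eta(n):=\sqrt{\log(n+2)\log\log(n+2)}$, so $2^{O(\eta(n))}=n^{o(1)}$. All implied constants are absolute.

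\subsection{Generalized inverses}

A \emph{generalized inverse} of $A$ is any $H$ with $AHA=A$. It is \emph{reflexive} if also $HAH=H$, which happens exactly when $H$ has the least possible rank, $r:=\rank(A)$. Given a nonsingular $r\times r$ submatrix $\tilde A$, put $\tilde A^{-1}$ in the transposed position and zeros elsewhere. This \emph{block solution} is a reflexive generalized inverse \cite{FL}.

Every block solution has at most $r$ times the minimum number of nonzeros. If $\tilde A$ locally maximizes the absolute determinant, its block solution has at most $r^2$ times the minimum 1-norm \cite{FL}. Xu, Fampa, Lee and Ponte \cite{XFLP} repaired the proof and showed that the factor is tight for local search. Global maximization of the determinant is studied in \cite{AFLLP}.

Determinants cannot guide the choice even when $\Delta=1$. For example, let $r$ be even, $K:=\mathrm{diag}(1,-1,\dots,1,-1)$, and $M\ge2$ an integer. With
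\[
\tilde A:=(K+M\mathbf 1\mathbf 1^\top)^{-1},\qquad
A:=\begin{pmatrix}I\\ \mathbf 1^\top\end{pmatrix}\tilde A\begin{pmatrix}I&\mathbf 1\end{pmatrix},
\]
the matrix $A$ is integer and all its $r\times r$ subdeterminants are $\pm1$. The block solution of $\tilde A$ has $r^2$ nonzeros and 1-norm $Mr^2$. The generalized inverse $\mathrm{diag}(K,M)$ has $r+1$ nonzeros and 1-norm $M+r$.

\subsection{Bounded subdeterminants}

Seymour \cite{Sey} described the structure of totally unimodular matrices. For larger subdeterminants, structural work has concentrated on special cases: $\Delta=2$ \cite{AWZ}, two nonzeros per row \cite{FJWY}, and matrices that are \emph{assumed} to be nearly totally unimodular \cite{Apr}. Geelen, Gerards and Whittle \cite{GGW15} announced a description, by low-rank perturbations, of the highly connected members of minor-closed classes over a finite field. We do not use it.

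In \S\ref{sec:pert} we prove that every integer matrix with bounded subdeterminants is totally unimodular up to a perturbation of sublinear rank. No connectivity or sparsity is assumed, and the dependence on $\Delta$ is nearly linear. In \S\ref{sec:tab} we deduce that a matrix with $n$ columns and $r\times r$ subdeterminants at most $\Delta$ has a simplex tableau with $\Delta^{O(1)}n^{1+o(1)}$ nonzeros. In weighted form, this extends the low-stretch spanning trees of \cite{AKPW,EEST} to all such matrices. Sparse circuit bases of regular matroids, not required to come from a tableau, are studied in \cite{Kna}. In \S\ref{sec:approx} we return to generalized inverses.

\subsection{Subspaces}

Let $Z\subseteq\mathbb F^E$ be the kernel of a matrix $A$ with columns $a_e$, $e\in E$. For $X\subseteq E$, let $\spn X$ be the span of the columns in $X$. The \emph{restriction} $Z|X\subseteq\mathbb F^X$ consists of the vectors of $Z$ supported in $X$. The \emph{contraction} $Z/X$ is the projection of $Z$ onto the other coordinates; its columns are the remaining $a_e$ modulo $\spn X$. A \emph{circuit} is a nonzero vector of $Z$ with minimal support, or that support. Other matroid terms refer to the columns (see \cite{Oxl}). The function
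\[
\lambda(X):=\dim(\spn X\cap\spn{E\setminus X})=\dim\{Az_X: z\in Z\}
\]
is submodular and does not increase in minors. We write $\lambda_F$ for this function in $Z|F$. We use the metric $\dist(Z,Z'):=\dim(Z+Z')-\dim(Z\cap Z')$.

Now let $Z\subseteq\R^E$ be rational, with $A$ integer and of full row rank. Let $\Delta(Z)$ be the largest absolute value of a maximal subdeterminant of $A$, divided by the gcd of these subdeterminants. Let $\kappa(Z)\ge1$ be the largest absolute ratio of two nonzero entries of a circuit. Neither depends on the choice of $A$, and $\kappa(Z)\le\Delta(Z)$ by Cramer's rule. Putting $A$ in block-triangular form gives
\begin{equation}\label{eq:mult}
\Delta(Z|X)\,\Delta(Z/X)\le\Delta(Z).
\end{equation}
Neither parameter increases in minors. We put $\omega(Z):=\kappa(Z)\log(2\Delta(Z))$.

We call $Z$ \emph{unimodular} if it is the kernel of a totally unimodular matrix. Equivalently, $\Delta(Z)=1$, or every circuit can be scaled to a $0/\pm1$ vector; we always scale it so. Minors, direct sums and orthogonal complements preserve unimodularity. A list of columns is unimodular if its kernel is. In a plane, such a list has at most three nonzero columns up to sign. Finally, every vector of a real subspace is a \emph{conformal} sum of circuits, that is, a sum with no cancellation.

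\section{Low-rank perturbation}\label{sec:pert}

\begin{theorem}\label{thm:structure}
Every rational subspace $Z\subseteq\R^n$, $n\ge2$, is within distance $O(\omega(Z)\,n^{6/7}\log^2n)$ of a unimodular subspace.
\end{theorem}

\begin{corollary}\label{cor:matrix}
Let $M$ be a $p\times q$ integer matrix with all subdeterminants at most $\Delta\ge1$ in absolute value, and let $n:=p+q$. Then there is a totally unimodular $U$ with
\[
\rank(M-U)=O(\Delta\log(2\Delta)\,n^{6/7}\log^2n).
\]
\end{corollary}

\begin{proof}
Let $Z:=\ker(I\ M)$, let $B$ index the columns of $I$, and let $Z'$ be unimodular at distance $k$ from $Z$. Extend a maximal $Z'$-independent subset of $B$ to a basis $B'$ of $Z'$. Then $|B\setminus B'|=\dim Z'|B\le k$, and dually $|B'\setminus B|\le k$. In the tableau of $Z'$ for $B'$, discard the rows and columns indexed by these two sets. Pad the result with zeros to get $U$, indexed like $M$. Each discarded index moves the subspace by at most 2, so $\rank(M-U)\le\dist(Z,\ker(I\ U))\le5k$.
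\end{proof}

The idea behind Theorem \ref{thm:structure} is as follows. By \eqref{eq:mult}, contracting a small non-unimodular restriction halves $\Delta$, and this can happen only $\log\Delta$ times. So we may assume that all small restrictions are unimodular, and we must pass from this local property to a global one.

Fix $n$, which we may take to be large, and $\kappa\ge1$. Put
\[
\phi:=n^{-1/7},\quad h:=\lceil10\phi^{-1}\ln n\rceil,\quad s_1:=\kappa n^{4/7},\quad s_2:=10hs_1,\quad L:=c_0h^2s_1,
\]
with $c_0$ a sufficiently large constant. For the rest of this section, $Z\subseteq\R^E$ is rational, $m:=|E|\le n$, and $\kappa(Z)\le\kappa$.

\subsection{Short circuits}

Call $g\in Z$ \emph{short} if $\|g\|_0\le s_1$. Let $Z_0$ be the span of the short vectors, or equivalently of the short circuits.

\begin{lemma}\label{lem:short}
$\dim Z-\dim Z_0\le\phi m$.
\end{lemma}

\begin{proof}
Let $d>0$ be the difference. Delete a set of coordinates onto which $Z_0$ projects bijectively. This leaves a restriction of dimension $d$ with no short circuit. The orthogonal projector onto it has a column $x$, with index $e$, such that $\|x\|_2^2=x_e\ge d/m$. So $\|x\|_1\le\sqrt{mx_e}\le x_em/\sqrt d$. Some circuit $g$ in a conformal decomposition of $x$ then has $\|g\|_1\le|g_e|m/\sqrt d$. Hence $s_1<\|g\|_0\le\kappa m/\sqrt d$, which gives $d\le\phi m$.
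\end{proof}

For $j=1,2$, let
\[
W_j(X):=\mathrm{span}\{Ag_X: g\in Z,\ \|g\|_0\le s_j\},\qquad \sigma_j(X):=\dim W_j(X).
\]
Note that $\sigma_1\le\sigma_2$ and $\sigma_j(X)=\sigma_j(E\setminus X)$. We say that $Z$ is \emph{expanding} if $\sigma_1(X)>\phi|X|$ whenever $0<|X|\le m/2$.

In an expanding space, small sets witness connectivity. The proof applies ball growing to a variant of the blocking sequences of \cite{GGK}.

\begin{lemma}\label{lem:link}
Let $Z$ be expanding, $j\in\{1,2\}$ and $k\in\{2,3\}$. Let $P,Q$ be disjoint sets with $\sigma_j(X)\ge k$ whenever $P\subseteq X\subseteq E\setminus Q$. Then some $F\supseteq P\cup Q$ with $|F|\le|P\cup Q|+3hs_j$ has $\lambda_F(X)\ge k$ whenever $P\subseteq X\subseteq F\setminus Q$.
\end{lemma}

\begin{proof}
Suppose that the minimum of $\lambda_{F_0}(X)$ over $P\subseteq X\subseteq F_0\setminus Q$ is $i<k$. It suffices to raise this minimum by adding at most $hs_j$ elements to $F_0$.

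For $F\supseteq F_0$, call $X$ \emph{tight in $F$} if $P\subseteq X\subseteq F\setminus Q$ and $\lambda_F(X)=i$. By submodularity, tight sets are closed under union and intersection. Their traces on smaller sets containing $F_0$ are tight. For each $g\in Z$ with $\|g\|_0\le s_j$, including $g=0$, put $F_g:=F_0\cup\supp g$. For $e,f\in F_g$, draw an arc $e\to f$ if every tight set of $F_g$ containing $e$ contains $f$. Given a path from $P$ to $Q$, the union of the sets $F_g$ along it has no tight set. So we need a path with at most $h$ arcs.

Let $X\supseteq P$, let $X^+$ consist of $X$ and its out-neighbors, and suppose that $X^+$ misses $Q$. Each $e\in X\cap F_g$ lies in a tight set of $F_g$, as otherwise it has an arc to $Q$. The smallest such set lies in $X^+$. Taking unions, we get a tight set $X_g$ of $F_g$ with $X\cap F_g\subseteq X_g\subseteq X^+$. Both $X_g$ and its trace on $F_0$ are tight, so $Ag_{X_g}=Az_{X_g}$ for some $z\in Z|F_0$. Modulo $\spn{X^+\setminus X}$, we therefore have
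\[
Ag_X\equiv Ag_{X_g}=Az_{X_g}\equiv Az_X\equiv Az_{X_0}.
\]
The last vector lies in a space of dimension $i$ that does not depend on $g$. So $\sigma_j(X)\le i+|X^+\setminus X|$. Because $\sigma_j(X)>i$ and $i\le2$,
\[
|X^+\setminus X|\ge\sigma_j(X)/3>\phi\min\{|X|,|E\setminus X|\}/3.
\]
Starting from $X=P$, we thus reach $Q$ within $h$ steps.
\end{proof}

\subsection{The well-connected case}

\begin{proposition}\label{prop:core}
Suppose that $m>L$, that $Z$ is expanding, and that every restriction to at most $L$ elements is unimodular. Suppose also that
\begin{itemize}
\item[(a)] $\sigma_1(X)\ge2$ whenever $2\le|X|\le m-2$;
\item[(b)] $\sigma_2(X)\ge3$ whenever $4\le|X|\le m-4$.
\end{itemize}
Then there is a unimodular $Z'$ with $Z_0\subseteq Z'\subseteq Z$.
\end{proposition}

\begin{proof}
By (a), every element lies in a short circuit, and every circuit has at least three elements. Fix a set $J_0$ of four elements. For $|J|\le20$, apply Lemma \ref{lem:link} to every partition of $J\cup J_0$ into two parts of size at least two. The union $F(J)$ of the resulting sets has $O(hs_1)$ elements, and for all $F\supseteq F(J)$,
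\begin{equation}\label{eq:linked}
\lambda_F(X)\le1\ \Longrightarrow\ X\text{ or }F\setminus X\text{ has at most one element of }J\cup J_0.
\end{equation}
The set $J\cup J_0$ lies in one component of $Z|F(J)$. Otherwise, moving one of its elements across a separation with $\lambda=0$ would violate \eqref{eq:linked}. We discard the other components, and we arrange that $F(J)\supseteq F(\emptyset)$.

\medskip\noindent{\bf Claim $\mathcal A$: The restrictions to at most $L/4$ elements are all graphic or all cographic.}
\begin{proof}
We use three known facts.
\begin{itemize}
\item A regular matroid that is not graphic has an $M^*(K_5)$ or $M^*(K_{3,3})$ minor (Tutte; see \cite{Oxl}).
\item A 3-connected regular matroid that is not graphic, cographic or $R_{10}$ has an $R_{12}$ minor \cite{Sey}.
\item The elements of $R_{12}$ split into sets $P,Q$ of size six such that every regular matroid with this minor has a set $X\supseteq P$, disjoint from $Q$, with $\lambda(X)=2$ (\cite{Sey}; see \cite[\S11.3]{Tru}).
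\end{itemize}
Suppose that $Z|F_1$ is not graphic and $Z|F_2$ is not cographic. Take the two 3-connected minors given by the first fact and its dual. Let $J$ contain their ground sets, with $11\le|J|\le20$, and let $F:=F_1\cup F_2\cup F(J)$. Pass to the component of $Z|F$ containing $J$. While there is a 2-separation, replace the side having at most one element of $J$ by a single element, which takes the role of that element of $J$ if there is one. This preserves both minors and property \eqref{eq:linked} for $J$. We end with a 3-connected minor on at least 11 elements. So $Z|F$ has an $R_{12}$ minor.

By (b), Lemma \ref{lem:link} applies to its sets $P,Q$ with $j=2$ and $k=3$, and gives a set $F'$. Now $|F\cup F'|\le L$, so $Z|(F\cup F')$ is unimodular. This contradicts the third fact.
\end{proof}

Call $F$ \emph{admissible} if $F\supseteq F(\emptyset)$, $|F|\le L/4$, and $Z|F$ is connected. The sets that we form below are connected unions of sets $F(J)$ and short circuits. They have $O(hs_1\log n)$ elements, so they are admissible. A \emph{flap} of $F$ is a set $X$ with $\lambda_F(X)\le1$ and $|X\cap J_0|\le1$. The trace of a flap on a smaller admissible set is a flap. If $F\supseteq F(J)$, then a flap has at most one element of $J\cup J_0$.

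Unimodular spaces with the same matroid differ only in the signs of coordinates. So, according to the two cases of Claim $\mathcal A$, $Z|F$ is the cycle space or the cut space of an oriented 2-connected graph. We call this graph a \emph{realization} of $F$. It induces realizations of admissible subsets, by deleting or contracting edges, respectively.

Suppose that $X$ and $F\setminus X$ share exactly two vertices $s,t$. To \emph{twist} $X$ is to reattach it with $s$ and $t$ interchanged and to reverse its edges. By Whitney's 2-isomorphism theorem (see \cite{Oxl}), any two realizations of $F$ are related by twists and by reversal of all edges. Twisting $F\setminus X$ amounts to twisting $X$ and reversing all edges, so we only need to twist flaps.

A \emph{potential} for $(b_e)_{e\in F}$ is a function $p$ on the vertices with $p(\mathrm{head}\,e)-p(\mathrm{tail}\,e)=b_e$. The \emph{midpoint} of $e$ is the average of $p$ over its two ends. A twist replaces $p$ by $p(s)+p(t)-p$ on $X$ and leaves it alone elsewhere. Reversal replaces $p$ by $-p$. We will determine the midpoints locally and then assemble them into one graph on $E$.

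\medskip\noindent{\bf Claim $\mathcal B$: In the graphic case, some cycle space $Z'$ satisfies $Z_0\subseteq Z'\subseteq Z$.}
\begin{proof}
Fix $e$, a short circuit $D\ni e$, and $f_0\in D\setminus\{e\}$. For $f\in D\setminus\{e,f_0\}$, say that $f$ \emph{blocks} $f'$ if no flap of $G_f:=D\cup F(\{e,f_0,f\})$ contains both $e$ and $f'$. Thus $f$ blocks itself and $f_0$.

Among any three elements of $D\setminus\{e,f_0\}$, one blocks another. To see this, realize the union of their three sets $G_f$. Two of them, $f$ and $f'$, appear on the cycle $D$ in the cyclic order $e,f,f',f_0$. Suppose that a flap $X$ of $G_f$ contains $e$ and $f'$, and hence neither $f$ nor $f_0$. Call the components of the subgraphs $X$ and $G_f\setminus X$ \emph{beads}. Form a multigraph on the beads with one edge for each shared vertex. It is connected and bridgeless, and its cycle rank is $\lambda_{G_f}(X)=1$, so it is a cycle. Consequently every union of beads has $\lambda_{G_f}\le1$, and $D$ meets each bead in a path. So $e,f,f_0$ lie in three different beads. Some union of beads then has two elements of $J_0\cup\{e,f_0,f\}$ on each side, contrary to \eqref{eq:linked}.

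A triangle-free graph on $S$ has at most $|S|^2/4$ edges. So every nonempty $S\subseteq D\setminus\{e,f_0\}$ has an element blocking at least a quarter of $S$. Hence $O(\log n)$ elements $f$ block all of $D\setminus\{e\}$. Let $F_e$ be the union of their sets $G_f$. If $F\supseteq F_e$, a flap containing $e$ meets $D$ only in $e$. When such a flap is twisted, the ends of $e$ are $s$ and $t$. So no twist of a flap changes the midpoint of $e$.

We use potentials for the columns $(a_e)$, and we write $\mu$ for their midpoints. Fix distinct $e_0,e_1$, and from now on let every $F$ contain $F_{e_0}\cup F_{e_1}$. The values of a potential are affinely independent, and $e_0,e_1$ are not parallel. So we can normalize, by translation and reversal, to make $\mu(e_0)=0$ and $\mu(e_1)$ lexicographically positive. For $F\supseteq F_e$, the vector $\mu(e)$ is then independent of the realization. Restricting to $F_e\cup F_{e_0}\cup F_{e_1}$ shows that it is also independent of $F$.

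Let $\Gamma$ be the graph in which each $e\in E$ runs from the point $\mu(e)-a_e/2$ to the point $\mu(e)+a_e/2$. Its cycle space $Z'$ lies in $Z$, by telescoping.

It remains to show that each short circuit $g$ lies in $Z'$. For $e\in\supp g$, put $e^{\pm}:=\mu(e)\pm g_ea_e/2$. For distinct $e,f\in\supp g$, realize a set containing $\supp g\cup F_e\cup F_f$. Let $I(e,f)$ be the set of edges after $e$ and before $f$ along the cycle $g$. Then $f^--e^+=Ag_{I(e,f)}$. Proper subsets of a circuit are independent, so this equation determines $I(e,f)$ independently of the realization.

Given $e$, choose $f$ minimizing $|I(e,f)|$. If $f'\in I(e,f)$, then a realization that also contains $F_{f'}$ gives $I(e,f')\subsetneq I(e,f)$. So $I(e,f)=\emptyset$ and $f^-=e^+$. Following these successors, we find a closed trail of $\Gamma$ within $\supp g$. Its signed incidence vector lies in $Z'\subseteq Z$, so it equals $g$.
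\end{proof}

\noindent{\bf Claim $\mathcal C$: In the cographic case, $Z_0$ is a cut space.}
\begin{proof}
A short circuit $g$ is a bond, with two connected shores, in each realization containing it. So it has a potential $p_g$ with values $\pm\frac12$. Its midpoints $\mu_g(e)$ vanish on $\supp g$. Fix distinct $f_0,f_0'\in\supp g$. For $e\in E$, put $G:=\supp g\cup F(\{e,f_0,f_0'\})$. If $e\in\supp g$, let $F_{g,e}:=G$.

Otherwise, realize $G$. There is a cycle through $e$ that meets the bond in exactly two edges $f_1,f_2$. Indeed, take a cycle through $e$ and $f_0$, follow it from $e$ in both directions until it crosses the bond, and close it up in the other shore. Let $y\in(Z|G)^\perp$ be its signed incidence vector.

Consider a flap $X$ of $G$ that contains $e$ and meets $\supp g$. It misses $f_0$, so $g_X\notin Z$. Hence $g_X$ and $Z|X$ span the projection of $Z|G$ onto $X$. If $X$ missed $f_1$ and $f_2$, then $y_X$ would be orthogonal to this projection, and so to $Z|G$. That is impossible for a nonempty proper part of a cycle. So $X$ contains $f_1$ or $f_2$. Let $F_{g,e}:=G\cup F(\{e,f_1,f_2\})$. In any $F\supseteq F_{g,e}$, no flap contains $\supp g$, and every flap containing $e$ misses $\supp g$.

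Now twist a flap $X$ of such an $F$. If $X$ misses $\supp g$, then $p_g$ is constant on the connected subgraph $X$ and does not change. Otherwise $e\notin X$, and the bond meets both $X$ and $F\setminus X$. Its shores are connected, so $p_g(s)=-p_g(t)$, and the new potential again has values $\pm\frac12$. Either way, $\mu_g(e)$ is unchanged. Fix one pair $g_*,e_*$ with $e_*\notin\supp g_*$, let every $F$ contain $F_{g_*,e_*}$, and normalize by reversal so that $\mu_{g_*}(e_*)=\frac12$. As before, $\mu_g(e)$ now depends only on $g$ and $e$.

Number the elements $1,\dots,m$ and give $e$ the weight $1+2^{-e}$. Let $w(z)$ be the weight of $\supp z$. Choose a basis $g^1,\dots,g^k$ of $Z_0$ greedily from the short circuits, by increasing weight. Then no $g^i$ is spanned by lighter vectors of $Z$. Let $\Gamma$ be the graph in which $e$ runs from $(\mu_{g^i}(e)-g^i_e/2)_{i\le k}$ to $(\mu_{g^i}(e)+g^i_e/2)_{i\le k}$. Its vertices lie in $\{\pm\frac12\}^k$, and its cut space contains $Z_0$. So it suffices to show that $\Gamma$ has at most $k+1$ vertices.

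Otherwise, by the Sauer--Shelah lemma, some two coordinates $i<j$ show all four sign patterns. At most four edges witness this, so the bonds $g^i,g^j$ cross in one realization. We uncross them, as in \cite{GH}. The four nonempty intersections of shores have cut vectors $d_1,\dots,d_4\in Z$, which we can number so that
\[
g^i=d_1+d_2=-d_3-d_4,\qquad g^j=d_1+d_3.
\]
By submodularity of the cut function, $w(d_1)+w(d_4)$ and $w(d_2)+w(d_3)$ are at most $w(g^i)+w(g^j)$. The span of the vectors lighter than $g^j$ contains $g^i$ but not $g^j$. So it misses both of $d_1,d_2$, or both of $d_3,d_4$. The other two then have weight at most $w(g^i)$. Equality would force equal supports, making that $d_l$ equal to $\pm g^i$, which it is not. So $g^i$ is spanned by lighter vectors, a contradiction.
\end{proof}

Cycle spaces and cut spaces are unimodular, so the three claims prove the proposition.
\end{proof}

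\subsection{The general case}

Next we remove the connectivity assumptions. Let $\beta(Z):=3\phi m\log m+L\log\Delta(Z)$, with $0\log0:=0$.

\begin{proposition}\label{prop:induct}
There is a unimodular $Z'\subseteq\R^E$ such that
\begin{itemize}
\item[(i)] $Z'$ contains every $z\in Z$ with $\|z\|_0\le3$;
\item[(ii)] $\dim Z'\le\dim Z+\beta(Z)$;
\item[(iii)] $\dim Z_0-\dim(Z_0\cap Z')\le\beta(Z)$.
\end{itemize}
\end{proposition}

\begin{proof}
We use induction on $m$, and a prime on a proper minor denotes the space that the induction supplies. If $Z$ is unimodular, take $Z':=Z$. Otherwise we use the first of the following cases that applies.

\medskip\noindent{\bf Case 1: $Z|F$ is not unimodular for some $|F|\le L$.}
Take $Z':=\R^F\oplus(Z/F)'$. Projection does not enlarge supports, and $\beta(Z/F)\le\beta(Z)-L$ by \eqref{eq:mult}. So (i)--(iii) hold. From now on, $m>L$.

\medskip\noindent{\bf Case 2: $Z$ is not expanding.}
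Let $0<|X|\le m/2$ and $s:=\sigma_1(X)\le\phi|X|$. Among the $z\in Z$ with $\|z\|_0\le3$, choose at most $s$ whose vectors $Az_X$ span those of all the others. Let $K$ be the union of their supports within $X$. Put
\[
Z_1:=(Z|X)/K,\qquad Z_2:=Z/X,\qquad Z':=\R^K\oplus Z_1'\oplus Z_2'.
\]
Every such $z$ has $Az_X\in\spn K$, so $z_{X\setminus K}\in Z_1$, and (i) follows. Also $|K|\le3s$, and $\beta(Z_1)+\beta(Z_2)\le\beta(Z)-3\phi|X|$ by \eqref{eq:mult}. This gives (ii). The subspace $\{z\in Z_0:Az_X=0\}$ has codimension $s$ in $Z_0$ and lies in $\R^K\oplus Z_1\oplus(Z_2)_0$. By Lemma \ref{lem:short} for $Z_1$, the left side of (iii) is at most $s+\phi|X|+\beta(Z_1)+\beta(Z_2)\le\beta(Z)$.

\medskip\noindent{\bf Case 3: (a) or (b) of Proposition \ref{prop:core} fails.}
Let $X$ violate (a) if possible, and (b) otherwise, with $|X|\le m/2$. Put $Y:=E\setminus X$ and $W:=W_1(X)$. Expansion gives $|X|<2/\phi\le s_1/2$. We first find a matrix $T=(t_1\ \cdots\ t_q)$ with column space $W$ such that:
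\begin{itemize}
\item $q<|X|$, and either $q=1$, or $q=3$ and the $t_i$ are pairwise nonparallel in the plane $W$;
\item the columns in $X$ together with those of $T$ are unimodular;
\item there are $C\subseteq X$ with $\spn C\cap W=0$ and $x_1,\dots,x_q\in X\setminus C$ with $a_{x_i}-t_i\in\spn C$.
\end{itemize}

Suppose that (a) fails, so $\dim W=1$. Take a short circuit $g$ with $Ag_X\ne0$, and let $F:=X\cup\supp g$. The unimodular space $(Z|F)/X$ contains the full-support vector $g_Y$. If $g_Y$ were not a circuit of it, then a conforming circuit, or its difference with $g_Y$, would be a nonzero $y$ with at most half as many nonzeros. This $y$ lifts to a short vector, so $Ay\in W=\R Ag_Y$. That contradicts the independence of $\supp g_Y$. Hence $\spn X\cap\spn{F\setminus X}=W$. Contracting all but one element of $\supp g_Y$ now shows that $X$ together with $Ag_X$ is unimodular. Choose $x_1\in\supp g_X$, let $C$ be the rest of $\supp g_X$, and let $t_1:=g_{x_1}Ag_X$.

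Now suppose that (a) holds and (b) fails, so $W=W_2(X)$ is a plane. Take short $g,g'$ with $Ag_X,Ag'_X$ spanning $W$, and let $G:=X\cup\supp g\cup\supp g'$. If $X$ were independent, the projection of $Z|G$ onto $X$ would be the unimodular plane $\{x\in\R^X:Ax\in W\}$. As $|X|\ge4$, two of its coordinates $e,f$ would be linearly dependent, giving $\sigma_1(\{e,f\})\le1$. So $X$ contains a circuit $D$. Next, take a short circuit through an element outside $G$, and subtract a combination of $g,g'$ to get $z$ with $Az_X=0$. Then $z_Y\neq0$ lies in $Z$, so $Y$ contains a circuit $D'$ with $|D'|\le3s_1$.

Apply Lemma \ref{lem:link} to $D,D'$ with $j=1$ and $k=2$, and add $X$ to get a set $F$. Since $|F|\le s_2$, we have $\spn X\cap\spn{F\setminus X}=W$. We use Tutte's linking theorem in the form of \cite{GGW07}: for disjoint sets $P,Q$, some minor on $P\cup Q$ keeps the restrictions to $P$ and to $Q$, and has $\lambda(P)$ equal to the least $\lambda$ of a set containing $P$ and missing $Q$. Apply it in $Z|F$ to $D$ and $F\setminus X$. We get $C\subseteq X\setminus D$ with $\spn C\cap W=0$ such that, modulo $\spn C$, the set $D$ is a circuit whose span contains $W$. While $|D|>3$, some element of $D$ lies outside $W+\spn C$, and we move it from $D$ to $C$. The three elements that remain give $x_1,x_2,x_3$ and $T$.

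The same argument for $D'$ and $X$ gives three vectors $T'$ in $W$. The list $X,T'$ is a minor of $Z|F$, so it is unimodular. So is its minor $T,T'$. Hence $T'=T$ up to order and signs, and $T$ is as required.

In both situations, consider the proper minor
\[
\bar Z:=(Z|(Y\cup C\cup\{x_1,\dots,x_q\}))/C=\{(y,u)\in\R^Y\times\R^q: Ay+Tu\in\spn C\}.
\]
By (i), $\bar Z'$ contains $\{0\}\times\ker T$. Define
\[
Z':=\{(x,y)\in\R^X\times\R^Y: Ax=Tu\text{ and }(y,u)\in\bar Z'\text{ for some }u\}.
\]
We have $\dim Z'=\dim Z|X+\dim\bar Z'-\dim\ker T$ and $\dim\bar Z-\dim\ker T\le\dim Z/X$. This gives (ii). For short $z$, we can write $Az_X=Tu$ with $\|u\|_0\le\|z_X\|_0$, because a nonzero column in $X$ that lies in $W$ equals some $\pm t_i$. Then $(z_Y,u)\in\bar Z$ has no more nonzeros than $z$, and $z\in Z'$ whenever $(z_Y,u)\in\bar Z'$. Modulo $\ker T$ this correspondence is linear, so (i) and (iii) follow.

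Finally, we check that a circuit $(x,y)$ of $Z'$ is a multiple of a $0/\pm1$ vector. If $Ax=0$, it is a circuit of $Z|X$ or of $\bar Z'|Y$, and we are done. Otherwise $\supp x$ and $\supp y$ are independent in these two spaces. Let
\[
U_1:=\{u:Tu\in\spn{\supp x}\},\qquad U_2:=\{u:(y',u)\in\bar Z'\text{ for some $y'$ supported in }\supp y\}.
\]
Both are minors of unimodular spaces, and $U_1\cap U_2\supsetneq\ker T$. We claim that $U_1\cap U_2$ contains a standard unit vector $u$. This is clear unless $q=3$ and the intersection is a plane, equal to $U_1$ or $U_2$. Its normal is then a $0/\pm1$ vector orthogonal to the $\pm1$ vector spanning $\ker T$. So the normal has a zero entry, which proves the claim. Take $x',y'$ supported in $\supp x,\supp y$ with $Ax'=Tu$ and $(y',u)\in\bar Z'$. Then $(x',-u)$ and $(y',u)$ are circuits of unimodular spaces with an entry $\pm1$. So $(x',y')$ is a nonzero $0/\pm1$ vector of $Z'$, and $(x,y)$ is a multiple of it.

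\medskip\noindent{\bf Case 4: none of the above.} Proposition \ref{prop:core} supplies $Z'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Take $\kappa:=\kappa(Z)$. Lemma \ref{lem:short} and Proposition \ref{prop:induct} give $\dist(Z,Z')\le2\phi n+3\beta(Z)$. Here $\phi n=n^{6/7}$ and $L=O(\kappa n^{6/7}\log^2n)$.
\end{proof}

\section{Sparse tableaux}\label{sec:tab}

Let $Z\subseteq\mathbb F^E$, and give the elements \emph{demands} $c\ge0$ and \emph{lengths} $\ell\ge0$. For a basis $B$ with fundamental circuits $C(e,B)$, let
\[
\cost(B):=\sum_{e\in B}c_e\ell_e+\sum_{e\notin B}c_e\,\ell(C(e,B)).
\]
This is $c^\top\ell$ plus the sum of $c_e\ell_f$ over the nonzero positions $(f,e)$ of the tableau. The \emph{stretch} $\st(Z)$ is the least $\alpha\ge1$ such that, for all $c$ and $\ell$, some basis has cost at most $\alpha\,c^\top\ell$. By continuity, we may take $c,\ell>0$.

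Stretch depends only on the matroid, and the stretch of a direct sum is the largest stretch of a summand. A minimum-length basis shows that $\st(Z)$ is at most the size of a largest circuit, if there is one. Interchanging $c$ and $\ell$, as in \cite{AF}, gives $\st(Z^\perp)=\st(Z)$.

Every connected multigraph with $N$ edges and positive lengths has a spanning tree of average stretch $O(\log^3N)$ \cite[Theorem 3.4]{EEST}. Replacing each $e$ by $\lceil nc_e\ell_e/c^\top\ell\rceil$ parallel copies, we see that graphic and cographic matroids on $n\ge2$ elements have stretch $O(\log^3n)$.

\subsection{A reduction}

We need a one-sided form of matroid sparsification. The method is that of Karger \cite{Kar} and Bencz\'ur and Karger \cite{BK}; see Quanrud \cite{Qua} for the two-sided theorem. We include a proof because we also need the last inequality below.

\begin{lemma}\label{lem:sparsify}
Let $v_e$ be at most $n$ vectors spanning a space of dimension $k$, with $n\ge2$, and let $c>0$ and $b\ge0$. There is $c'\ge0$ with $O(k\log n)$ nonzeros such that $c'(\{e:y(v_e)\ne0\})\ge c(\{e:y(v_e)\ne0\})$ for every linear functional $y$, and $b^\top c'\le8\,b^\top c$.
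\end{lemma}

\begin{proof}
Discard zero vectors, and let $x$ maximize $\sum c_e\ln x_e$ over the base polytope of the matroid. Then $x$ also maximizes the linear function with coefficients $c_e/x_e$. So every level set $S_\theta:=\{e:c_e/x_e>\theta\}$ has $x(S_\theta)=\rank(S_\theta)$.

Fix a level set $S$, and call the nonempty sets $D=\{e\in S:y(v_e)\ne0\}$ its \emph{cuts}. The elements of $S$ outside a subspace of codimension $i$ in its span have $x$-weight at least $i$. In particular, $x(D)\ge1$. For an integer $j\ge1$, at most $(n+1)^{2j}$ cuts have $x(D)\le j$. To see this, repeatedly pick an element of $S$ outside the span of the earlier picks, with probability proportional to $x$, until the codimension is at most $j$. We avoid $D$ with probability at least $\prod_{j<i\le k}(1-j/i)\ge n^{-j}$. In that event, $S\setminus D$ is the closure in $S$ of the picks and at most $j$ more elements, which leaves at most $(n+1)^j$ possibilities.

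Let $\gamma:=100\ln(n+1)$, let $\xi_e$ be independent Poisson variables with means $\gamma x_e$, and put $c'_e:=2c_e\xi_e/(\gamma x_e)$. We have $\Pr[\xi(D)<\gamma x(D)/2]\le\exp(-\gamma x(D)/8)$. By the count above, with probability more than $3/4$, every cut of every level set has $\xi(D)\ge\gamma x(D)/2$. Integrating over $\theta>0$ gives the required inequality for every $y$. Finally, $\mathbb E\|c'\|_0\le\gamma k$ and $\mathbb Ec'=2c$. By Markov's inequality, each of $\|c'\|_0\le4\gamma k$ and $b^\top c'\le8\,b^\top c$ fails with probability at most $1/4$.
\end{proof}

Next we show that a low-rank perturbation leaves only a small instance to solve. This plays the role of the recursive reductions used for graphs in \cite{Mad}.

\begin{lemma}\label{lem:reduce}
Let $Z,Z'\subseteq\mathbb F^n$ with $\dist(Z,Z')\le k$, where $k\ge1$ and $n\ge2$. Then $\st(Z)\le100\st(Z')\st(N)$ for some minor $N$ of $Z$ with $O(k\log^2n)$ elements.
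\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:oneside}
\st(Z)\le10\st(Z')\st(Z|S)\quad\text{for some $S$ with }\dim Z|S=O(k\log n).
\end{equation}
Given $c,\ell>0$, take a basis $B'$ of $Z'$ with cost at most $\rho:=\st(Z')\,c^\top\ell$. Let $g^e\in Z'$, for $e\notin B'$, be its fundamental circuits. With $Z=\ker A$, the vectors $v_e:=Ag^e$ span a space of dimension at most $k$. Apply Lemma \ref{lem:sparsify} with $b_e:=\ell(\supp g^e)$, and put $S:=B'\cup\supp c'$. The $v_e$ with $c'_e>0$ span all the others, so $\spn S=\spn E$. Also $\dim Z|B'\le k$, so $\dim Z|S=O(k\log n)$.

For a basis $B$ of $Z$, let $|v|_B$ be the total length of the basic columns used to represent $v$. Coordinates are linear functionals, so
\[
\sum_{e\notin B'}c_e|v_e|_B\le\sum_{e\notin B'}c'_e|v_e|_B\le\sum_{e\notin B'}c'_e\sum_{f\in\supp g^e}|a_f|_B.
\]
Moreover, $|a_e|_B\le|v_e|_B+\sum_{f\in B'\cap\supp g^e}|a_f|_B$ for $e\notin B'$. Collecting terms gives
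\[
\sum_{e\in E}c_e|a_e|_B\le\sum_{f\in S}c''_f|a_f|_B,
\]
where $c''$ does not depend on $B$ and $\ell^\top c''\le9\rho$. A best basis $B\subseteq S$ for $c'',\ell$ therefore has $\cost(B)\le c^\top\ell+9\rho\st(Z|S)$. This proves \eqref{eq:oneside}.

The space $(Z|S)^\perp$ has codimension $O(k\log n)$ in $\mathbb F^S$, which has stretch 1. Apply \eqref{eq:oneside} to this pair. We get a restriction of dimension $O(k\log^2n)$ and codimension $O(k\log n)$, and we take $N$ to be its orthogonal complement.
\end{proof}

\subsection{The unimodular case}

For unimodular spaces, any subpolynomial bound suits our purpose, and we do not try to optimize it. We begin by shrinking a loosely attached set.

\begin{lemma}\label{lem:shrink}
Let $Z$ be unimodular, let $W:=\spn X\cap\spn{E\setminus X}$ have dimension at most 4, and let $c,\ell>0$. Put $\rho:=\sum_{e\in X}c_e\ell_e$. There is a minor $\bar Z$, obtained by replacing the columns in $X$ with a basis of $W$, and there are $\bar c,\bar\ell$, equal to $c,\ell$ outside $X$, with the following properties. The new elements have $\sum\bar c_e\bar\ell_e=O(\rho)$, and each basis $\bar B$ of $\bar Z$ extends to a basis $B$ of $Z$ with
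\[
\cost(B)\le\cost(\bar B)+O(|X|\rho).
\]
\end{lemma}

\begin{proof}
Let $P\subseteq X$ have minimum length subject to $W\subseteq\spn P$. It is independent. The space $V:=\{x\in\R^P:Ax\in W\}$ is a minor of $Z$, so it has a basis of at most four $0/\pm1$ vectors. Hence $P$ splits into at most 81 classes $Q$, on each of which every $x\in V$ has a constant value $x^Q$. By minimality, $x^Q$ is not identically zero.

Let $g$ be a circuit of $Z|X$, and let $\epsilon=\pm1$. Replacing each $x\in V$ by $x-\epsilon x^Qg$ trades $\{e\in Q:g_e=\epsilon\}$ for $\supp g\setminus P$. By the choice of $P$, the first set is no longer than the second. So
\begin{equation}\label{eq:iso}
\ell(\supp g\cap P)\le162\,\ell(\supp g\setminus P).
\end{equation}
Conformal decomposition gives $\sum_P\ell_e|z_e|\le162\sum_{X\setminus P}\ell_e|z_e|$ for all $z\in Z|X$. By linear-optimization duality, for each class $Q$ there is $y\in(Z|X)^\perp$ with $y=\ell$ on $Q$, $y=0$ on $P\setminus Q$, and $|y|\le162\,\ell$. Write $y$ as a conformal combination $\sum\theta_iy^i$ of $0/\pm1$ circuits of $(Z|X)^\perp$.

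Suppose that $y^i$ meets $Q$ in $j\ge1$ elements. For $z\in Z$, let $x\in V$ satisfy $Ax=Az_X$. Then $z^\top y^i=jx^Q$, and $x$ is integer if $z$ is. In particular $y^i\notin Z^\perp$, and so $\supp y^i$ supports no nonzero vector of $Z^\perp$. Thus some basis of $Z$ avoids $\supp y^i$, and one of its fundamental circuits has $z^\top y^i=\pm1$. Therefore $j=1$.

It follows that the $\theta_i$ of the circuits meeting $Q$ sum to $\ell(Q)$. Since $\sum\theta_ic(\supp y^i)\le162\rho$, one of these circuits has a support $D_Q$ with $c(D_Q)\ell(Q)\le162\rho$. It meets $P$ in a single element $q_Q\in Q$. Put
\[
\tilde\ell_e:=\ell_e+\sum_{Q:\,e\in D_Q}\ell(Q),\qquad\text{so that}\qquad\sum_{e\in X}c_e\tilde\ell_e=O(\rho).
\]
Extend $P$ greedily, by increasing $\tilde\ell$, to a basis $B_X$ of $Z|X$, with fundamental circuits $C_e$. Every $f\in C_e\setminus P$ has $\tilde\ell_f\le\tilde\ell_e$. So \eqref{eq:iso} gives $\sum c_e\ell(C_e)=O(|X|\rho)$. If $q_Q\in C_e$, then by orthogonality $C_e\setminus P$ meets $D_Q$, and so $\tilde\ell_e\ge\ell(Q)$.

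Scan the classes by decreasing length, and keep $q_Q$ if the functional $x^Q$ is independent of those already kept. Obtain $\bar Z$ by deleting $X\setminus B_X$ and contracting the elements of $B_X$ that are not kept. The kept elements become a basis of $W$. For a kept $q=q_Q$, let $\bar\ell_q:=81\,\ell(Q)$ and $\bar c_q:=c_q+c(\{e:q\in C_e\})$. Then $\bar c_q\bar\ell_q\le81\sum_X c_e\tilde\ell_e=O(\rho)$.

Let $B$ be $\bar B$ together with the contracted elements. For a nonbasic element $e$ of $\bar Z$, the $X$-part of its fundamental circuit for $B$ lies in $V$. If it uses a class $Q$, it uses the kept element of a class at least as long. So $\ell(C(e,B))\le\bar\ell(C(e,\bar B))$. For a deleted $e$, the length $\ell(C(e,B))$ is at most $\ell(C_e)$ plus the sum of $\ell(C(q,B))$ over kept $q\in C_e\setminus\bar B$. Multiplying by the demands and summing proves the lemma.
\end{proof}

\begin{proposition}\label{prop:regular}
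A unimodular space on $n$ elements has stretch $2^{O(\eta(n))}$.
\end{proposition}

\begin{proof}
We use Seymour's theorem in the tree form of \cite{DK} (see also \cite{FGLS}). It says that the columns of a binary representation, together with some extra vectors, can be distributed among the nodes of a tree so that two conditions hold. First, the vectors at each node form a graphic or cographic matroid, or have rank at most 5. Second, for each edge, the spans of the two subtrees meet in a space of dimension at most 2, all of whose nonzero vectors occur at both ends of the edge.

Let $1\le t<n$. Root the tree. Repeatedly mark a lowest node whose remaining subtree carries more than $t$ original columns, and set that subtree aside. Then mark all lowest common ancestors of marked nodes. There are $O(n/t)$ marked nodes. Each component of unmarked nodes has at most two marked neighbors, and it carries a set $X$ of at most $t$ original columns, with $\lambda(X)\le4$.

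Given $c,\ell$, apply Lemma \ref{lem:shrink} to these sets in turn. Its description of the minor depends only on the matroid, so it also holds in the binary representation. Call the resulting binary space $\bar Z$. A component with one marked neighbor leaves copies of vectors at that neighbor, and we assign them to it. The other components leave $O(n/t)$ elements in all.

Let $Z'$ be the direct sum of the restrictions of $\bar Z$ to the marked nodes, extended by zeros. Taken from the root down, each marked node has a span meeting that of the earlier ones in dimension at most 2. So $\dist(\bar Z,Z')=O(n/t)$, while $\st(Z')=O(\log^3n)$. Let $u(n)$ be the largest stretch of a regular matroid on at most $n$ elements. Lemmas \ref{lem:reduce} and \ref{lem:shrink} give
\[
u(n)\le O(t)+O(\log^3n)\;u\bigl(O((n/t)\log^2n)\bigr).
\]
Fix $t:=2^{\eta(n)}$ for the original, large $n$. After $O(\eta(n)/\log\log n)$ rounds, we reach $u(t)\le t$.
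\end{proof}

\subsection{General $\Delta$}

\begin{theorem}\label{thm:stretch}
Every rational $Z\subseteq\R^n$ has $\st(Z)\le\omega(Z)^8\,2^{O(\eta(n))}$. In particular, some tableau of $Z$ has at most $\omega(Z)^8\,n^{1+o(1)}$ nonzeros.
\end{theorem}

\begin{proof}
Let $\omega:=\omega(Z)$. By Theorem \ref{thm:structure}, Proposition \ref{prop:regular} and Lemma \ref{lem:reduce}, we have $\st(Z)\le2^{O(\eta(n))}\st(N)$ for a minor $N$ with $O(\omega n^{6/7}\log^4n)$ elements. If $n$ exceeds both $\omega^8$ and an absolute constant, this number is at most $n^{0.99}$, because $\frac18+\frac67<0.99$. Since $\omega(N)\le\omega$, we can repeat the step. The exponents sum to $O(\eta(n))$. We stop at a minor with $O(\omega^8)$ elements, whose stretch is $O(\omega^8)$. For the last statement, take $c=\ell=\mathbf 1$.
\end{proof}

\section{Approximation}\label{sec:approx}

We now choose the columns and the rows of the block by two applications of Theorem \ref{thm:stretch}.

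\begin{theorem}\label{thm:main}
Let $A$ be an integer matrix of rank $r\ge1$ whose $r\times r$ subdeterminants are at most $\Delta$ in absolute value. Let $\kappa:=\max\{\kappa(\ker A),\kappa(\ker A^\top)\}$, so $\kappa\le\Delta$. Then there is a block solution $H$ such that every generalized inverse $G$ of $A$ satisfies
\[
\|H\|_0\le\alpha\|G\|_0\quad\text{and}\quad\|H\|_1\le\kappa^2\alpha\|G\|_1,\qquad\text{where }\alpha=(\kappa\log2\Delta)^{16}\,2^{O(\eta(r))}.
\]
\end{theorem}

\begin{proof}
Let $G^0$ be a sparsest generalized inverse. It has at most $r^2$ nonzeros, since block solutions do. The system $AGA=A$ has rank $r^2$, so some 1-norm minimizer $G^1$ also has at most $r^2$ nonzeros. Put
\[
w_{ji}:=\frac{\|G^0_{ji}\|_0}{\|G^0\|_0}+\frac{|G^1_{ji}|}{\|G^1\|_1},
\]
so that $\sum w_{ji}=2$. Here $j$ indexes columns of $A$, and $i$ indexes rows. At most $2r^2$ columns and $2r^2$ rows occur in the support of $w$. These columns have rank $r$, because $AG^0A=A$, and so do these rows. By Theorem \ref{thm:stretch}, both lists have stretch at most some $\alpha_0=(\kappa\log2\Delta)^8\,2^{O(\eta(r))}$.

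Choose a basis $\tau$ of the columns for unit lengths and demands $\sum_iw_{ji}$. Let $p_j$ be the number of columns of $\tau$ used to represent column $j$. Then $\sum w_{ji}p_j\le2\alpha_0$. Next, choose a basis $\sigma$ of the rows for unit lengths and demands $\sum_jw_{ji}p_j$. Let $q_i$ be the number of rows of $\sigma$ used to represent row $i$. Then
\[
\sum_{j,i}w_{ji}\,p_jq_i\le2\alpha_0^2=:\alpha.
\]
The submatrix $A[\sigma,\tau]$ is nonsingular; let $H$ be its block solution. Column $j$ of $HA$ is the representation of column $j$ of $A$ in $\tau$. So it has $p_j$ nonzeros, each at most $\kappa$ in absolute value. Likewise, row $i$ of $AH$ has $q_i$ nonzeros, each at most $\kappa$ in absolute value. Every generalized inverse $G$ satisfies
\[
H=HAH=(HA)\,G\,(AH).
\]
Taking $G=G^0$, we get $\|H\|_0\le\sum_{G^0_{ji}\ne0}p_jq_i\le\alpha\|G^0\|_0$. Taking $G=G^1$, we get $\|H\|_1\le\kappa^2\sum|G^1_{ji}|p_jq_i\le\kappa^2\alpha\|G^1\|_1$.
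\end{proof}

\begin{corollary}
If $\Delta=r^{o(1)}$, then one reflexive generalized inverse, supported on an $r\times r$ block, is within a factor of $r^{o(1)}$ of both the minimum number of nonzeros and the minimum 1-norm over all generalized inverses.
\end{corollary}

Some condition on $A$ is necessary. Consider the $2r\times2r$ idempotent matrices $P=U(V^\top U)^{-1}V^\top$ of rank $r$. No subdeterminant $\det P[I,J]$ of order $r-1$ vanishes identically in $U,V$. Indeed, let $P$ fix the unit vectors indexed by $I$ and by one index outside $I\cup J$, map those indexed by $J\setminus I$ bijectively to those indexed by $I\setminus J$, and annihilate the rest. Then $P[I,J]$ is a permutation matrix. So some rational $P$ has all these subdeterminants nonzero. Scale it to an integer matrix $A$. A multiple of the identity is a generalized inverse of $A$ with $2r$ nonzeros, while every block solution has $r^2$.

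\section{Remarks}

Our theorems assert existence. The proofs use sparse separations and the span of all short circuits, and we do not claim that the block in Theorem \ref{thm:main} can be found in polynomial time. Can it be, at least for fixed $\Delta$?

We do not know the best exponent in Corollary \ref{cor:matrix}, or whether $2^{O(\eta(r))}$ in Theorem \ref{thm:main} can be replaced by a power of $\log r$ for every fixed $\Delta$. Another question is whether the unimodular space in Theorem \ref{thm:structure} can always be chosen inside $Z$, as it is in Proposition \ref{prop:core}. For integer optimization, the perturbation would then consist of extra variables only, with no extra constraints.

\end{document}
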